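# Sharp efficiency bounds for characteristic function tests of circular symmetry in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henze, Lafaye de Micheaux and Meintanis test circular symmetry by a weighted $L^2$-distance between empirical characteristic functions, and they leave the choice of the spherical weight function open. We determine how much this choice can achieve as the sample size $n$ and the dimension $d$ tend to infinity. Against local normal alternatives with identity covariance matrix and equal circularity coefficients, the largest efficiency relative to the maximin test is exactly $1/\sqrt5$, at any relative growth of $n$ and $d$. The bound covers every nonrandom sequence of spherical weights, without smoothness or moment conditions. For mixtures of Gaussian weights the sharp bound is about $0.262$, and a Gaussian weight with a fixed parameter has no asymptotic power. Weights that also depend on the angle of rotation attain efficiency $1$. We also find the sharp bounds for the average power against polynomial alternatives of order $k$, provided that $d^{k/2}\le n^{1-\delta}$.

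## 1 Introduction

Let $Z_1,\dots,Z_n$ be independent copies of a random vector $Z$ with values in $\mathbb C^d$, and put $\Theta=[-\pi,\pi)$. The hypothesis of circular symmetry is
$$H_0:\quad \mathrm e^{\mathrm i\vartheta}Z \text{ has the same distribution as } Z \text{ for all }\vartheta\in\Theta .$$
Write $\varphi_n$ and $\varphi_{n,\vartheta}$ for the empirical characteristic functions of $(Z_j)$ and $(\mathrm e^{\mathrm i\vartheta}Z_j)$. Henze, Lafaye de Micheaux and Meintanis [9] reject $H_0$ for large values of
$$T_n=n\int_\Theta\int_{\mathbb C^d}|\varphi_n(z)-\varphi_{n,\vartheta}(z)|^2\,\gamma(z,\vartheta)\,\mathrm dz\,\mathrm d\vartheta .$$
They use *spherical* weights $\gamma(z,\vartheta)=w(\|z\|)>0$, which enter through their Fourier transforms $\Psi(\|\cdot\|)$. Their examples are the stable kernels $\Psi(\xi)=\exp(-\lambda\xi^\mu)$, $0<\mu\le2$, with $\mu=2$ giving the Gaussian kernel. By the *bootstrap test* we mean the test whose critical value is the upper $\alpha$-quantile of $T_n$ under independent uniform rotations of the observations. It has level $\alpha$ under $H_0$.

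The simulations in [9] show that the power falls with $d$ and depends strongly on $\lambda$, and the choice of the weight is left as a problem. We ask how much the best choice can achieve.

For related goodness-of-fit tests in fixed dimension, weights have been compared within parametric families; see [5], [12] and [16]. The loss of power of kernel tests in high dimension is studied in [14]. The closest work known to us is that of Yan and Zhang [17], who obtain the asymptotic power of two-sample tests for smooth radial kernels with squared bandwidth of order $d$. Here that corresponds to $\lambda$ of order $1/d$ in the Gaussian kernel. Banerjee and Ghosh [1] prove rate optimality of a test of spherical symmetry, with separation measured by the discrepancy that defines the test. For high-dimensional tests of impropriety under normality, see [3]. These papers do not bound the power over all kernels.

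Throughout, $n\to\infty$ and $d=d_n\to\infty$, while $\alpha\in(0,1)$, $\sigma>0$ and the integer $k\ge2$ are fixed. Let $P_0$ be the circular normal law with $\mathbb E ZZ^{\mathrm H}=\mathrm I_d$, and put $[y]=\max\{-1,\min\{y,1\}\}$. We consider two families of alternatives.

**(A) Improper normal laws** ($k=2$). Here $Z=UY$, where $U$ is unitary and $Y$ has i.i.d. centred complex normal components with
$$\mathbb E|Y^{(1)}|^2=1,\qquad \mathbb E(Y^{(1)})^2=\rho>0,\qquad n\rho^2/\sqrt2\to\sigma .$$
There is no restriction on the relative growth of $n$ and $d$.

**(B) Alternatives of order $k$.** Let $\mathcal P_k\subset L^2(P_0)$ consist of the real parts of the homogeneous holomorphic polynomials of degree $k$. Its dimension is $J=2\binom{d+k-1}{k}$. The vector $Z$ has $P_0$-density $1+[h]$, where
$$h\in\mathcal P_k,\qquad \|h\|_{L^2(P_0)}=\tau,\qquad n\tau^2/\sqrt{2J}\to\sigma .$$
We assume $d^{k/2}\le n^{1-\delta}$ for some $\delta>0$. These laws are invariant under the $k$th roots of unity, like the contaminated example ($k=3$) and the discrete example ($k=4$) in [9].

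*Power* means average power, with $U$ Haar distributed in (A) and $h$ uniform on its sphere in (B). Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of tests of asymptotic level $\alpha$ has *efficiency* $\eta$ if its power tends to
$$\Phi(\eta\sigma-z_\alpha).$$
It has *efficiency at most* $\eta$ if this number bounds the upper limit of the power. The best possible efficiency will be seen to be $1$. Since $\sigma$ is proportional to $n$, efficiency $\eta$ means that $1/\eta$ times as many observations are needed. The bootstrap tests below are unitarily invariant. In (A) their power is therefore the same for each $U$, and $\Phi(\sigma-z_\alpha)$ is the asymptotic maximin power.

With $I_0$ denoting the modified Bessel function, put
$$\eta_k=\Big(\frac{2}{4^k-\binom{2k}{k}}\Big)^{1/2},\qquad \kappa(u)=\mathrm e^{u}-\mathrm e^{u/2}I_0(u/2),$$
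$$\eta_k(t)=\Big(\frac{2\,(t/2)^{2k}}{k!\,\kappa(t^2)}\Big)^{1/2},\qquad \eta_k^*=\max_{t>0}\eta_k(t)=\eta_k(t_k^*).$$
For (A) and (B), and for nonrandom weights that may depend on $n$ and $d$, we prove the following.

- The largest efficiency over all spherical weights is $\eta_k$.
- The largest efficiency over all mixtures of Gaussian weights, including the stable weights, is $\eta_k^*$. The Gaussian kernel with $\lambda=t_k^*/(2\sqrt d)$ attains it.
- Positive weights depending on both $\|z\|$ and $\vartheta$ attain efficiency $1$.

Evaluating the formulas gives these rounded values.

| $k$ | $\eta_k$ | $\eta_k^*$ | $t_k^*$ |
|---|---|---|---|
| 2 | $1/\sqrt5\approx0.447$ | 0.262 | 1.19 |
| 3 | $1/\sqrt{22}\approx0.213$ | 0.106 | 1.61 |
| 4 | $1/\sqrt{93}\approx0.104$ | 0.047 | 1.93 |

**Remark 1.1.** The bounds do not follow from a comparison of means and variances. For an arbitrary sequence of weights, $T_n$ need not be asymptotically normal, and a few pairs of observations may dominate it. We show instead that a fixed part of the log-likelihood ratio is asymptotically independent of the decision of the test, whatever the kernel.

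Section 2 reduces $T_n$ to a sum over pairs, and Section 3 solves the limiting optimization problem. Section 4 contains the tools for arbitrary kernels. The main theorems are in Section 5.

## 2 Reduction of the test statistic

For a spherical weight, the computation in Section 2 of [9] gives
$$T_n=\frac2n\sum_{j,l=1}^n\int_\Theta\big\{\Psi(\|Z_j-Z_l\|)-\Psi(\|Z_j-\mathrm e^{\mathrm i\vartheta}Z_l\|)\big\}\,\mathrm d\vartheta. \tag{1}$$
The same formula holds, with $\Psi$ depending on $\vartheta$, if $\gamma$ is a function of $\|z\|$ and $\vartheta$.

Let $O=(Z_jZ_j^{\mathrm H})_{j\le n}$, which records the observations up to their phases. For a spherical weight, the integral of the second term in (1) and the bootstrap critical value are functions of $O$. We therefore call $\phi_n$ a *distance test* with kernel $\Psi_n$ if
$$\phi_n=\chi_n(S,O),\qquad S=\sum_{j<l}\Psi_n(\|Z_j-Z_l\|),\qquad \limsup_n\mathbb E_0\phi_n\le\alpha .$$
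Here $\Psi_n$ is any real Borel function, and $\chi_n$ is measurable, $[0,1]$-valued and nondecreasing in its first argument. Every bootstrap test with a spherical weight is a distance test. So is every Monte Carlo version of asymptotic level $\alpha$, after averaging over the simulated angles.

There are $m=\binom n2$ pairs $p=\{j,l\}$, $j<l$. Put
$$a_j=\frac{d-\|Z_j\|^2}{\sqrt d},\qquad b_p=\frac{a_j+a_l}2,\qquad \zeta_p=\frac{Z_j^{\mathrm H}Z_l}{\sqrt d},\qquad x_p=b_p+\operatorname{Re}\zeta_p .$$
Since $\|Z_j-Z_l\|^2=2d-2\sqrt d\,x_p$, we have
$$S=\sum_pf_n(x_p),\qquad f_n(x)=\Psi_n\big((2d-2\sqrt d\,x)^{1/2}\big),\quad x\le\sqrt d .$$

Under $P_0$, the pair $(b_p,\zeta_p)$ converges in distribution to $(b,\zeta)$, where $b$, $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ are i.i.d. $\mathrm N(0,1/2)$. Each exponential moment of $(b_p,\zeta_p)$ is bounded for large $d$. For functions of $(b,\zeta)$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. The map
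$$G^\circ(b,\zeta)=G(b,\zeta)-\frac1{2\pi}\int_\Theta G(b,\mathrm e^{\mathrm i\vartheta}\zeta)\,\mathrm d\vartheta$$
is an orthogonal projection.

Let $\mathbb H$ be the Hilbert space of real square integrable $G$ with $G=G^\circ$ and $G(b,\bar\zeta)=G(b,\zeta)$. Its continuous, compactly supported elements form a dense subspace $\mathcal G$. For a function $G$ with these two symmetry properties, put
$$N(G)=m^{-1/2}\sum_pG(b_p,\zeta_p).$$
Rotating one observation shows that the summands are centred and uncorrelated under $P_0$. Hence
$$\mathbb E_0N(G)^2=\mathbb E_0G(b_p,\zeta_p)^2 . \tag{2}$$
This tends to $\|G\|^2$ if $G$ is continuous and grows at most exponentially. The alternatives will be represented by the unit vector
$$g(b,\zeta)=\sqrt{2/k!}\;\operatorname{Re}\zeta^k .$$

## 3 The role of the weight function

We identify $H\in L^2(\mathrm N(0,1))$ with the function $H(b+\operatorname{Re}\zeta)$. Define
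$$\operatorname{eff}(H)=\langle g,H^\circ\rangle/\|H^\circ\|,$$
with $\operatorname{eff}(H)=0$ if $H^\circ=0$. Let $\mathrm{He}_q$ denote the monic Hermite polynomials for $\mathrm N(0,1)$.

**Theorem 3.1.** *Let $H\in L^2(\mathrm N(0,1))$.*

(a) *We have $|\operatorname{eff}(H)|\le\eta_k=\operatorname{eff}(\mathrm{He}_k)$.*

(b) *If $H(x)=\mathrm e^{tx}$ with $t>0$, then $\operatorname{eff}(H)=\eta_k(t)$.*

(c) *If $H'(x)=\int_{[0,\infty)}\mathrm e^{tx}\,\nu(\mathrm dt)$ for a nonnegative measure $\nu$, then $|\operatorname{eff}(H)|\le\eta_k^*$.*

**Proof.** Let $H_t(x)=\mathrm e^{tx-t^2/2}=\sum_q t^q\,\mathrm{He}_q(x)/q!$. Tilting by $H_t$ shifts $\zeta$ by $t/2$. The correlation between $b+\operatorname{Re}\zeta$ and $b+\operatorname{Re}(\mathrm e^{\mathrm i\vartheta}\zeta)$ is $(1+\cos\vartheta)/2$. Therefore
$$\langle g,H_t^\circ\rangle=\sqrt{\frac2{k!}}\Big(\frac t2\Big)^k,\qquad \langle H_s^\circ,H_t^\circ\rangle=\kappa(st)=\sum_{q\ge1}\frac{(st)^q}{q!}\Big(1-4^{-q}\binom{2q}q\Big). \tag{3}$$
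This gives (b).

Comparing coefficients in (3), the functions $\mathrm{He}_q^\circ/\sqrt{q!}$ are orthogonal, with squared norms $1-4^{-q}\binom{2q}q$. Their inner product with $g$ is $2^{1/2-k}$ for $q=k$ and zero otherwise. This proves (a).

For (c), let $E_t(x)=(\mathrm e^{tx}-1)/t$ and $E_0(x)=x$. From (3) and $\eta_k(\sqrt{st})\le\eta_k^*$ we obtain
$$\langle g,E_s^\circ\rangle\langle g,E_t^\circ\rangle\le(\eta_k^*)^2\,\langle E_s^\circ,E_t^\circ\rangle$$
for $s,t>0$, and by continuity for $s,t\ge0$. Integration over $[0,A]^2$ proves (c) for $\int_{[0,A]}E_t\,\nu(\mathrm dt)$. Since $E_t(x)$ has the sign of $x$, these functions are dominated by $|H-H(0)|$. They thus converge to $H-H(0)$ in $L^2$ as $A\to\infty$. ∎

**Remark 3.2.** We have $\mathrm{He}_2^\circ=\frac12\operatorname{Re}\zeta^2+2b\operatorname{Re}\zeta$. The first term carries the signal in (A) and has variance $1/4$. The second comes from the fluctuation of the norms and has variance $1$. A function of the distance cannot separate them, which explains $\eta_2^2=1/5$.

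## 4 Sums over pairs

In this section we work under $P_0$, conditionally on the norms. Thus $a_1,\dots,a_n$ are numbers depending on $n$, and $U_j=Z_j/\|Z_j\|$ are independent and uniform on the unit sphere. We take $d\ge2$ and assume
$$\frac1n\sum_{j=1}^n\delta_{a_j}\to\mathrm N(0,1)\quad\text{weakly}. \tag{4}$$
Unconditionally, (4) holds in probability. It therefore holds uniformly on suitable sets of norm vectors whose probability tends to one. Consequently, a limit relation that holds for every sequence satisfying (4) also holds in $P_0$-probability.

A *pair variable* $V_p=V_{jl}$ is a square integrable, possibly complex, function of $U_j^{\mathrm H}U_l$. The function may depend on $p$. By unitary invariance, $V_{jl}$ is independent of $(U_i)_{i\ne j}$, and also of $(U_i)_{i\ne l}$. Hence pair variables on distinct pairs are pairwise independent, and those with a common vertex are jointly independent. We write $\mathbb E_j$ for integration over $U_j$.

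The first lemma uses the multiplicity argument known from quasirandom groups [7], and decoupling as in [4].

**Lemma 4.1.** *Let the $V_p$ be pair variables.*

(a) *If $V_{jl}$ and $V_{jr}$ are centred and $l\ne r$, then $\mathbb E|\mathbb E_jV_{jl}V_{jr}|^2\le d^{-1}\,\mathbb E|V_{jl}|^2\,\mathbb E|V_{jr}|^2$.*

(b) *If all $|V_p|\le1$, then $\big|\mathbb E\prod_pV_p-\prod_p\mathbb EV_p\big|\le d^{-1/2}\sum_p\operatorname{Var}V_p$.*

(c) *If all $|V_p|=1$ and $\sum_p\operatorname{Var}V_p\ge2M\ge2$, then $\big|\mathbb E\prod_pV_p\big|^4\le\mathrm e^{-2M}+8Md^{-1/2}$.*

**Proof.** (a) A centred pair variable is the kernel of an operator on $L^2$ of the sphere. This operator commutes with $SU(d)$ and annihilates the constants. The group is transitive on the sphere, and its nontrivial representations have dimension at least $d$. Each nonzero singular value therefore has multiplicity at least $d$. So the operator norm is at most $d^{-1/2}$ times the Hilbert–Schmidt norm. Now $\mathbb E_jV_{jl}V_{jr}$ is the kernel of a product of two such operators.

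(b) Put $\mu_l=\mathbb EV_{nl}$ and $W=\mathbb E_n\prod_{l<n}V_{nl}$, so that $\mathbb EW=\prod_l\mu_l$. Let $V'_{nl}$ be formed with an independent copy of $U_n$, and let
$$\Gamma_l=\mathbb E_l\big\{(V_{nl}-\mu_l)\overline{(V'_{nl}-\mu_l)}\big\}.$$
Then $\mathbb E|W|^2=\mathbb E\prod_l(|\mu_l|^2+\Gamma_l)$, and each factor has modulus at most one. Since $\mathbb E\Gamma_l=0$, a second-order Taylor expansion of the product and (a) give
$$\operatorname{Var}W\le\sum_{l<r}\mathbb E|\Gamma_l\Gamma_r|\le d^{-1}\Big(\sum_l\operatorname{Var}V_{nl}\Big)^2 .$$
Thus replacing all factors at vertex $n$ by their means changes the expectation by at most $d^{-1/2}\sum_l\operatorname{Var}V_{nl}$. Repeat this for the vertices $n-1,\dots,2$.

(c) Some bipartition of the vertices carries at least half of the total variance. Choose disjoint sets $A$ and $B$ that are minimal subject to $\sum_{j\in A,\,l\in B}\operatorname{Var}V_{jl}\ge M$. This sum is at most $2M$. Indeed, if one of the sets has two or more elements, deleting its lightest vertex leaves at least half of the sum. Otherwise the sum is at most one.

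Fix the $U_i$ outside $A\cup B$. Each factor that does not join $A$ to $B$ then depends on at most one of these sets. Two applications of the Cauchy–Schwarz inequality, with independent copies $U_i'$, give
$$\Big|\mathbb E\prod_pV_p\Big|^4\le\mathbb E\prod_{j\in A,\,l\in B}V_{jl}(U_j,U_l)\overline{V_{jl}(U_j',U_l)}\,\overline{V_{jl}(U_j,U_l')}\,V_{jl}(U_j',U_l').$$
Apply (b) to the doubled vertex set, and use $|\mathbb EV_p|^2=1-\operatorname{Var}V_p$. ∎

We next find a scale at which a given test is nearly a smooth function of $S$. Let $x_p'$ be an independent copy of $x_p$, and put
$$D(s)=\sum_p\mathbb E\min\big\{1,\,s^{-2}(f_n(x_p)-f_n(x_p'))^2\big\},\qquad s>0 .$$

**Lemma 4.2.** *There is an absolute constant $C$ with the following property. For each sequence of distance tests and each $K\ge1$, there are $s_n>0$ and $[0,1]$-valued functions $\tilde\chi_n(\cdot,O)$, with first and second derivatives bounded by $C$, such that*
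$$D(s_n)\le K,\qquad \limsup_n\mathbb E|\phi_n-\tilde\chi_n(S/s_n,O)|\le CK^{-1/4}.$$

**Proof.** Consider first an $n$ with $D(s)\le K$ for all $s$. Approximate $\phi_n$ in $L^1$, within $1/n$, by a finite sum $\sum_i\mathbf 1\{O\in A_i\}\chi^{(i)}(S)$. Here the $A_i$ are disjoint, and the $\chi^{(i)}$ are smooth, compactly supported and $[0,1]$-valued. A sufficiently small $s_n$ gives the bounds on the derivatives.

For any other $n$, continuity gives an $s_n$ with $D(s_n)=K$. Rescale so that $s_n=1$. Let $\tilde\chi_n$ be the convolution of $\chi_n$ with a fixed smooth density supported on $[-1,1]$. By monotonicity and Esseen's inequality [6],
$$\mathbb E|\phi_n-\tilde\chi_n(S,O)|\le\mathbb E\sup_c\mathbb P(|S-c|\le1\mid O)\le C\int_{-1}^1\mathbb E\big|\mathbb E(\mathrm e^{\mathrm itS}\mid O)\big|\,\mathrm dt. \tag{5}$$
Put $v_p(t)=\operatorname{Var}\mathrm e^{\mathrm itf_n(x_p)}=\mathbb E\{1-\cos t(f_n(x_p)-f_n(x_p'))\}$, $v=\sum_pv_p$ and $M=\sqrt K$.

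*Small values of $v$.* For $y\ne0$, the set of $t\in[-1,1]$ with $1-\cos ty\le\varepsilon^2\min\{1,y^2\}$ has measure at most $C\varepsilon$. Hence, for measurable $A\subset[-1,1]$,
$$\int_A(1-\cos ty)\,\mathrm dt\ge c|A|^3\min\{1,y^2\}.$$
Summing over pairs gives $\int_Av\ge c|A|^3K$. So the set $\{|t|\le1:v(t)<24M\}$ has measure $O(K^{-1/4})$.

*Large values of $v$.* Let $v(t)\ge24M$. Take independent uniform angles $\theta_j$ and put $\theta_p=\theta_l-\theta_j$. Then
$$\mathbb E|\mathbb E(\mathrm e^{\mathrm itS}\mid O)|^2=\mathbb E\prod_pV_p,\qquad V_p=\exp\big(\mathrm it\{f_n(x_p)-f_n(b_p+\operatorname{Re}(\mathrm e^{\mathrm i\theta_p}\zeta_p))\}\big).$$
For fixed angles, the $V_p$ are pair variables. The two arguments of $f_n$ involve projections of $U_l$ on unit vectors of $\mathbb R^{2d}$ at angle $\theta_p$. Expansion in spherical harmonics gives
$$\mathbb EV_p=\sum_{q\ge0}c_qQ_q(\cos\theta_p),\qquad c_q\ge0,\quad\sum_qc_q=1,\quad c_0=1-v_p(t),$$
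where the $Q_q$ are the Gegenbauer polynomials with $Q_q(1)=1$.

Laplace's formula [13] states that $Q_q(\cos\theta)=\mathbb E(\cos\theta+\mathrm iy\sin\theta)^q$, where $y$ is a coordinate of a uniform unit vector in $\mathbb R^{2d-1}$. As $\mathbb Ey^2\le1/3$, it yields $|Q_q(\cos\theta)|\le1-\frac13\sin^2\theta$ for $q\ge1$. Hence, for fixed angles,
$$\operatorname{Var}V_p\ge1-|\mathbb EV_p|\ge\tfrac13v_p(t)\sin^2\theta_p .$$
The $\theta_p$ are pairwise independent. By Chebyshev's inequality, $\sum_p\operatorname{Var}V_p\ge v(t)/12\ge2M$ outside a set of angles of probability at most $2/v(t)$. Lemma 4.1(c) now gives
$$\mathbb E|\mathbb E(\mathrm e^{\mathrm itS}\mid O)|^2\le\frac1{12M}+\big(\mathrm e^{-2M}+8Md^{-1/2}\big)^{1/4}.$$
Inserting both estimates in (5) finishes the proof. ∎

Suppose now that $D(s_n)\le K$. Let $F_p=f_n(x_p)/s_n$, let $u_p$ be a median of $F_p$, and put
$$B_p=[F_p-u_p]-\mathbb E\big([F_p-u_p]\big),\qquad R_p=F_p-u_p-[F_p-u_p].$$
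For an independent copy $F_p'$ we have $\mathbb P(|F_p-u_p|\ge y)\le2\,\mathbb P(|F_p-F_p'|\ge y)$. Therefore
$$S/s_n=\text{const}+\sum_p(B_p+R_p),\qquad\sum_p\mathbb EB_p^2\le2K,\qquad\sum_p\mathbb P(R_p\ne0)\le2K. \tag{6}$$

Call $H\in L^2(\mathrm N(0,1))$ a *profile* of $(f_n)$ if, for some constants $s_n>0$ and $c_n$, a subsequence of
$$H_n=\sqrt m\,[f_n/s_n-c_n]$$
converges to $H$ weakly in $L^2$ on each bounded interval.

**Lemma 4.3.** *If $D(s_n)\le K$, then each subsequence has a further subsequence and a profile $H$ such that*
$$m^{-1/2}\sum_p\mathbb E\,G(b_p,\zeta_p)B_p\to\langle G,H^\circ\rangle\qquad\text{for all }G\in\mathcal G .$$

**Proof.** Rescale so that $s_n=1$. Call $p=\{j,l\}$ *$L$-typical* if $|a_j|,|a_l|\le L$. The densities of $U_j^{\mathrm H}U_l$ and of its real part are proportional to $(1-|y|^2)^{d-2}$ and $(1-y^2)^{d-3/2}$. So the densities of $\zeta_p$ and $\operatorname{Re}\zeta_p$ converge locally uniformly to their normal limits, uniformly over $L$-typical pairs.

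*Local compactness.* By (4), a positive fraction of the pairs is $1$-typical. For these pairs and large $n$, the density of $x_p$ is bounded below on any given bounded interval $I\supset[-1,1]$. Thus
$$m\int_I\int_I\min\{1,(f_n(x)-f_n(x'))^2\}\,\mathrm dx\,\mathrm dx'=O(1).$$
Let $c_n$ be a median of $f_n$ on $[-1,1]$. For each $x$, at least half of the points $x'\in[-1,1]$ satisfy $|f_n(x)-f_n(x')|\ge|f_n(x)-c_n|$. Hence
$$\int_IH_n^2=O(1),\qquad\big|\{x\in I:|f_n(x)-c_n|>\tfrac12\}\big|=O(1/m). \tag{7}$$
A diagonal argument gives a subsequence with a local weak limit $H$.

*Square integrability.* Since $|[y]-[y']|\le2\min\{1,|y-y'|\}$, we have
$$m^{-1}\sum_p\mathbb E(H_n(x_p)-H_n(x_p'))^2\le4K .$$
Restrict to $L$-typical pairs and to $|x_p|,|x_p'|\le L$. The averaged joint densities are then bounded and converge pointwise. Weak lower semicontinuity, followed by $L\to\infty$, gives $\mathbb E(H(x)-H(x'))^2\le4K$, where $x$ and $x'$ are standard normal with correlation $1/2$.

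For a bounded function, the Hermite expansion shows that this expectation is at least the variance. Applying this to truncations of $H$, and using Fatou's lemma, we get $H\in L^2(\mathrm N(0,1))$.

*The limit.* For large $n$, (7) implies $\mathbb P(|F_p-c_n|\le\frac12)>\frac12$ for all $L$-typical $p$. Hence $|u_p-c_n|\le\frac12$. The difference
$$[F_p-u_p]+u_p-c_n-[F_p-c_n]$$
is then bounded, and it vanishes when $|F_p-c_n|\le\frac12$. Since $G(b_p,\zeta_p)$ is centred and $G$ has compact support, (7) gives
$$\mathbb E\,G(b_p,\zeta_p)B_p=m^{-1/2}\,\mathbb E\,G(b_p,\zeta_p)H_n(x_p)+O(1/m),$$
uniformly over these pairs.

The $L$-typical pairs thus contribute $\int H_n\omega_n+o(1)$, where, with $\varrho_p$ the density of $\zeta_p$,
$$\omega_n(x)=\frac1m\sum_{p\ L\text{-typical}}\int G(b_p,x-b_p+\mathrm iy)\,\varrho_p(x-b_p+\mathrm iy)\,\mathrm dy .$$
The $\omega_n$ are uniformly bounded, vanish outside a fixed interval, and converge pointwise by (4). So they converge in $L^2$, and the contribution tends to
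$$\mathbb E\,G(b,\zeta)H(b+\operatorname{Re}\zeta)\mathbf 1\{|a|,|a'|\le L\},$$
where $b=(a+a')/2$ with $a,a'$ independent standard normal.

By (6), the other pairs contribute at most $\sqrt{2K}\,\|G\|_\infty$ times the square root of their proportion. Let $L\to\infty$. ∎

The next lemma gives the independence announced in Remark 1.1. Its proof follows Stein's method [15].

**Lemma 4.4.** *Consider a subsequence and a profile $H$ as in Lemma 4.3. Let $G_1,G_2\in\mathcal G$ satisfy $\langle G_2,G_1\rangle=\langle G_2,H^\circ\rangle=0$. Let $\tilde\phi_n=\tilde\chi_n(S/s_n,O)$, where $\tilde\chi_n(\cdot,O)$ is $[0,1]$-valued with uniformly bounded first and second derivatives. Then, for all real $u$ and $v$,*
$$\mathbb E\,\tilde\phi_n\mathrm e^{\mathrm iuN(G_1)+\mathrm ivN(G_2)}-\mathrm e^{-v^2\|G_2\|^2/2}\,\mathbb E\,\tilde\phi_n\mathrm e^{\mathrm iuN(G_1)}\to0 .$$

**Proof.** Put $W_p=m^{-1/2}G_1(b_p,\zeta_p)$ and $X_p=m^{-1/2}G_2(b_p,\zeta_p)$. These are centred pair variables, uniformly $O(1/n)$. For any array, write $V_j=\sum_{l\ne j}V_{jl}$. We first show that real centred pair variables with $\sum_p\mathbb EV_p^2=O(1)$ satisfy
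$$\frac12\sum_jX_jV_j-\sum_p\mathbb EX_pV_p\to0\quad\text{in }L^2. \tag{8}$$

The diagonal part $\sum_pX_pV_p$ has variance $O(n^{-2})$ by pairwise independence. The rest is half the sum of $X_{jl}V_{jr}$ over distinct $j,l,r$. Expand its square.

- Products of two terms with the same vertex set contribute at most a constant times $\sum\mathbb EX_{jl}^2V_{jr}^2=O(1/n)$.
- For different vertex sets, $X_{jl}V_{jr}X_{j'l'}V_{j'r'}$ has mean zero unless $\{l,r\}=\{l',r'\}$ and $j\ne j'$. In that case, Lemma 4.1(a) bounds the absolute value of the mean by $Cn^{-2}d^{-1}(\mathbb EV_{jr}^2+\mathbb EV_{j'r'}^2)$. These terms sum to $O(1/d)$.

This proves (8).

Let $Y=\tilde\phi_n\mathrm e^{\mathrm iuN(G_1)+\mathrm ivN(G_2)}$, and let $Y'$ be the same expression with $\tilde\chi_n'$ in place of $\tilde\chi_n$. Using (6), obtain $Y^{(j)}$ from $Y$ by deleting all terms $W_p,X_p,B_p,R_p$ with $j\in p$. Rotations of $Z_j$ leave $Y^{(j)}$ unchanged, while $X_j$ averages to zero under them. Therefore
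$$\mathbb E\,N(G_2)Y=\frac12\sum_j\mathbb EX_j(Y-Y^{(j)}).$$
Put $\Delta_j=|W_j|+|X_j|+|B_j|$. Taylor's formula gives
$$Y-Y^{(j)}=(\mathrm iuW_j+\mathrm ivX_j)Y+B_jY'+\epsilon_j,$$
$$|\epsilon_j|\le C\min\{\Delta_j,\Delta_j^2\}+\mathbf 1\{R_{jl}\ne0\text{ for some }l\}.$$
By (6), both $\sum_j\mathbb E|\epsilon_j|$ and $\sum_j\mathbb E|\epsilon_j|^2$ are bounded. Also $\mathbb EX_j^4=O(n^{-2})$, since the summands of $X_j$ are independent. For each $\varepsilon>0$, it follows that
$$\sum_j\mathbb E|X_j\epsilon_j|\le C\varepsilon+C\Big(\varepsilon^{-2}\sum_j\mathbb EX_j^4\Big)^{1/2}=C\varepsilon+o(1).$$

By (4) and Lemma 4.3, the sums $\sum_p\mathbb EX_pW_p$ and $\sum_p\mathbb EX_pB_p$ tend to zero, and $\sum_p\mathbb EX_p^2\to\|G_2\|^2$. Hence (8) yields
$$\frac{\partial}{\partial v}\mathbb EY=\mathrm i\,\mathbb E\,N(G_2)Y=-v\|G_2\|^2\,\mathbb EY+o(1),$$
locally uniformly in $v$. Integrating this equation proves the lemma. ∎

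**Corollary 4.5.** *Let $G\in\mathbb H$ be continuous with at most exponential growth. Under $P_0$, the conditional law of $N(G)$ given $O$ converges weakly, in probability, to $\mathrm N(0,\|G\|^2)$.*

**Proof.** For $G\in\mathcal G$, take $f_n=0$, $G_1=0$ and $G_2=G$ in Lemma 4.4. Then $\tilde\phi_n$ is an arbitrary $[0,1]$-valued function of $O$. So the conditional characteristic function converges in $L^1$. The general case follows from (2) and the density of $\mathcal G$. ∎

## 5 Asymptotic results

Let $L_n$ be the likelihood ratio of the mixed alternative, (A) or (B), with respect to $P_0^n$. Put $\ell(y)=\exp(\sigma y-\sigma^2/2)$ and $\ell_M=\min\{\ell,M\}$. The benchmark follows from the usual second moment method; compare [2].

**Lemma 5.1.** *We have $\lim_{M\to\infty}\limsup_n\mathbb E_0\{L_n-\ell_M(N(g))\}^2=0$.*

**Proof.** It suffices to show that

1. $\limsup_n\mathbb E_0L_n^2\le\mathrm e^{\sigma^2}$;
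2. under the mixed alternative, $N(g)$ converges in distribution to $\mathrm N(\sigma,1)$.

Indeed, expanding the square and using Corollary 4.5 then bounds the upper limit by $\mathbb E\{\ell(\xi)-\ell_M(\xi)\}^2$, with $\xi$ standard normal.

*Proof of 1 for (A).* Relative to $\mathrm N(0,\mathrm I)$, the likelihood ratios of $\mathrm N(0,\mathrm I+A)$ and $\mathrm N(0,\mathrm I+B)$ have inner product $\det(\mathrm I-AB)^{-1/2}$ when $A$ and $B$ have norm below one. After a common rescaling, $A$ is here the real-linear map $z\mapsto\rho UU^\top\bar z$, and $B$ is an independent copy. By invariance of Haar measure,
$$\mathbb E_0L_n^2=\mathbb E|\det(\mathrm I_d-\rho^2UU^\top)|^{-n}=\mathbb E\,\mathrm e^{F},\qquad F=n\sum_{q\ge1}\frac{\rho^{2q}}q\operatorname{Re}\operatorname{tr}\big((UU^\top)^q\big).$$
We use two facts about a Haar unitary matrix. First, $\operatorname{Re}\operatorname{tr}(UU^\top)$ converges in distribution to $\mathrm N(0,1)$ [10]. Second, a function of $U$ that is $c$-Lipschitz in the Hilbert–Schmidt norm is sub-Gaussian about its mean, with variance parameter $O(c^2/d)$ [11].

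The $q$th trace is centred and $2q\sqrt d$-Lipschitz. So $\mathbb E\,\mathrm e^{2F}$ is bounded, and the sum of the terms with $q\ge2$ tends to zero in probability. Since $n\rho^2\to\sqrt2\sigma$, we get $\mathbb E\,\mathrm e^F\to\mathrm e^{\sigma^2}$.

*Proof of 1 for (B).* Rotation by $\pi/k$ changes the sign of $h$, so $1+[h]$ is a density. On polynomials of degree $k$, the $L^q(P_0)$-norms, $2\le q<\infty$, are equivalent with constants independent of $d$. Hence $\|h-[h]\|_{L^2(P_0)}=O(\tau^q)$ for every $q$. Since $\tau^2=O(n^{-\delta})$, for an independent copy $h'$ of $h$ we obtain
$$\mathbb E_0L_n^2=\mathbb E\Big(1+\int[h][h']\,\mathrm dP_0\Big)^n\le(1+o(1))\,\mathbb E\exp\Big(n\int hh'\,\mathrm dP_0\Big).$$
A coordinate of a uniform unit vector in $\mathbb R^J$ is sub-Gaussian with variance parameter $1/J$. The last expectation is thus at most $\exp\{n^2\tau^4/(2J)\}\to\mathrm e^{\sigma^2}$.

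*Proof of 2.* Let $\psi(z)\in\mathbb R^J$ list an orthonormal basis of $\mathcal P_k$. Then $\psi(z)^\top\psi(z')=2\operatorname{Re}(z^{\mathrm H}z')^k/k!$, and so
$$N(g)=(1+o(1))\,(mJ)^{-1/2}\sum_{j<l}\psi(Z_j)^\top\psi(Z_l).$$
Let $\bar\psi$ and $\Sigma$ be the mean and covariance matrix of $\psi(Z)$ under an alternative.

- In (A), $\|\bar\psi\|^2=d\rho^2$. For complex symmetric $A$, the variance of $\operatorname{Re}(Y^\top AY)$ is $\|A\|_{\mathrm{HS}}^2+\rho^2\operatorname{Re}\operatorname{tr}A^2$. Hence $\|\Sigma-\mathrm I\|_{\mathrm{op}}\le\rho^2$.
- In (B), the equivalence of norms gives $\|\bar\psi\|=\tau+O(\tau^2)$ and $\|\Sigma-\mathrm I\|_{\mathrm{op}}=O(\tau)$.

In both cases $\mathbb E|\zeta_p|^{4k}=O(1)$, and all estimates are uniform over the alternatives. In the Hoeffding decomposition of $N(g)$, the mean tends to $\sigma$. The linear part has variance $O(n\|\bar\psi\|^2/J)\to0$.

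The degenerate part has kernel $\mathcal K(z,z')=J^{-1/2}(\psi(z)-\bar\psi)^\top(\psi(z')-\bar\psi)$. By Theorem 1 of [8], it converges in distribution to $\mathrm N(0,1)$ if $\mathbb E\mathcal K^2\to1$, $\mathbb E\mathcal K^4=o(n)$, and the iterated kernel $\mathbb E\,\mathcal K(Z,z)\mathcal K(Z,z')$ tends to zero in mean square. These three quantities are $\operatorname{tr}\Sigma^2/J\to1$, $O(1)$ and $\operatorname{tr}\Sigma^4/J^2\to0$. ∎

By Lemma 5.1, Corollary 4.5 and the Neyman–Pearson lemma, every sequence of tests of asymptotic level $\alpha$ has efficiency at most $1$. We now prove the main result.

**Theorem 5.2.** *Consider the alternatives (A) or (B).*

(a) *Every sequence of distance tests has efficiency at most $\eta_k$. In particular, this holds for the bootstrap test with any sequence of spherical weights.*

(b) *If each $\Psi_n$ is a mixture of the kernels $\exp(-\lambda\xi^2)$, $\lambda>0$, the efficiency is at most $\eta_k^*$.*

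**Proof.** We prove the following claim: *if $|\operatorname{eff}(H)|\le\eta$ for all profiles $H$ of $(f_n)$, then the efficiency is at most $\eta$.* With Theorem 3.1(a), this gives (a).

Fix $M$ and $\varepsilon>0$, and choose a unit vector $G\in\mathcal G$ with $\|G-g\|\le\varepsilon$. The function
$$\beta(a)=\Phi\big((\eta+2\varepsilon)\sigma+\Phi^{-1}(a)\big)$$
is increasing, continuous and concave on $[0,1]$. We first show that, conditionally on norms satisfying (4),
$$\limsup_n\big\{\mathbb E\,\phi_n\ell_M(N(G))-\beta(\mathbb E\phi_n)\big\}\le0. \tag{9}$$

Pass to a subsequence that realizes the upper limit and on which $\mathbb E\phi_n\to a$. Fix $K$, take $\tilde\phi_n$ from Lemma 4.2, and take a further subsequence and a profile $H$ from Lemma 4.3.

The distance from $G$ to the orthogonal complement of $H^\circ$ in $\mathbb H$ is at most $\eta+\varepsilon$. This complement has codimension at most one, so its intersection with $\mathcal G$ is dense in it. Choose $G_2$ in this intersection with $\|G-G_2\|\le\eta+2\varepsilon$. Replace $G_2$ by the projection of $G$ on $\mathbb RG_2$, and put $G_1=G-G_2$. Then Lemma 4.4 applies, and $\|G_1\|\le\eta+2\varepsilon$.

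Along a further subsequence, $(N(G_1),N(G_2),\tilde\phi_n)$ converges in distribution to some $(\xi_1,\xi_2,\omega)$. By Lemma 4.4, used also with the constant test, $\xi_1$ and $\xi_2$ are independent centred normal variables with variances $\|G_1\|^2$ and $\|G_2\|^2$, and
$$\mathbb E(\omega\mid\xi_1,\xi_2)=\mathbb E(\omega\mid\xi_1).$$
We can therefore integrate out $\xi_2$. The Neyman–Pearson lemma gives
$$\mathbb E\,\omega\,\ell(\xi_1+\xi_2)=\mathbb E\,\omega\exp\big(\sigma\xi_1-\sigma^2\|G_1\|^2/2\big)\le\beta(\mathbb E\omega).$$
The left side of (9) is thus at most $CMK^{-1/4}+\beta(\mathbb E\omega)-\beta(a)$, where $|\mathbb E\omega-a|\le CK^{-1/4}$. Letting $K\to\infty$ proves (9).

Averaging over the norms and using Jensen's inequality, we obtain
$$\limsup_n\mathbb E_0\phi_n\ell_M(N(G))\le\beta(\alpha).$$
Since $\ell_M$ is $\sigma M$-Lipschitz, (2) shows that replacing $G$ by $g$ costs at most $\sigma M\varepsilon$. Let $\varepsilon\to0$ and then $M\to\infty$. Lemma 5.1 gives $\limsup_n\mathbb E_0\phi_nL_n\le\Phi(\eta\sigma-z_\alpha)$, which proves the claim.

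For (b), note that $f_n$ is a positive mixture of the functions $\mathrm e^{tx}$, $t>0$. Let $H_n$ converge to a profile $H$. The $H_n$ are monotone and locally bounded in $L^2$, hence locally uniformly bounded. On each bounded interval, the truncation in $H_n$ is therefore inactive for large $n$. There $H_n$ is convex, and $H_n'(x)=\int\mathrm e^{tx}\nu_n(\mathrm dt)$ with a nonnegative measure $\nu_n$.

By convexity, $H_n'(x)$ stays bounded for each $x$. So a subsequence of $(\nu_n)$ converges weakly, with all exponential moments, to a measure $\nu$ on $[0,\infty)$. Thus
$$H_n'(x)\to H'(x)=\int\mathrm e^{tx}\,\nu(\mathrm dt). \tag{10}$$
Theorem 3.1(c) and the claim now give (b). ∎

To show that the bounds are attained, we use the following lemma.

**Lemma 5.3.** *Let $G\in\mathbb H\setminus\{0\}$ be continuous with at most exponential growth. Suppose that a positive multiple of $T_n$ equals $N(G)+o_{P_0}(1)$ plus a function of $O$. Then the bootstrap test has efficiency $\langle g,G\rangle/\|G\|$.*

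**Proof.** Under $P_0$, the bootstrap distribution is the conditional distribution given $O$. By Corollary 4.5, the test agrees with $\mathbf 1\{N(G)>\|G\|z_\alpha\}$ with probability tending to one. By the same corollary and linearity, $(N(G),N(g))$ is asymptotically normal with covariance $\langle G,g\rangle$. Lemma 5.1 gives the limit of the power. ∎

**Theorem 5.4.** *Consider (A) or (B) and the bootstrap test with $\Psi_n(\xi)=\exp(-\lambda_n\xi^\mu)$, where $0<\mu\le2$ is fixed. Suppose that*
$$t_n:=\lambda_n\,\mu\,2^{\mu/2-1}d^{(\mu-1)/2}\to t\in[0,\infty].$$
*If $0<t<\infty$, the efficiency is $\eta_k(t)$. In particular, $t=t_k^*$ attains the bound of Theorem 5.2(b). If $t=0$ or $t=\infty$, the upper limit of the power is at most $\alpha$.*

**Proof.** We have
$$\frac{f_n(x)}{f_n(0)}=\exp\Big\{t_n\frac{2\sqrt d}{\mu}\Big(1-\big(1-x/\sqrt d\big)^{\mu/2}\Big)\Big\}.$$
For $0<t<\infty$, this converges locally uniformly to $\mathrm e^{tx}$ and is bounded by $\mathrm e^{C|x|}$. By (1) and (2), Lemma 5.3 applies with $G=(\mathrm e^{tx})^\circ$. Theorem 3.1(b) gives the efficiency.

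In all cases, $f_n'(1)/f_n'(0)=\exp\{t_n(1+o(1))+o(1)\}$. For $t=\infty$, this forces $\nu=0$ in (10). For $t=0$, it forces $\nu$ to be concentrated at $0$. Every profile is then affine, and $\operatorname{eff}(H)=0$ because $k\ge2$. The claim in the proof of Theorem 5.2 applies with $\eta=0$. ∎

Against (A), the optimal Gaussian kernel thus has $\lambda\approx0.593/\sqrt d$. A fixed $\lambda$, as in the simulations of [9], has no asymptotic power. Neither has a nonrandom $\lambda$ of order $1/d$, the order given by the median heuristic. For $\mu=1$, the optimal value is $\lambda\approx1.68$ and does not depend on $d$.

**Theorem 5.5.** *Consider (A) or (B).*

(a) *There are strictly positive, integrable spherical weights for which the bootstrap test has efficiency $\eta_k$.*

(b) *There are strictly positive, integrable weights depending only on $\|z\|$ and $\vartheta$ for which the bootstrap test has efficiency $1$.*

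**Proof.** Let $\Psi^{(0)}$ be the kernel corresponding to $f^{(0)}(x)=\mathrm{He}_k(x)\exp(2x/\sqrt d)$. It is a polynomial in $\xi^2$ times $\exp(-\xi^2/d)$. Hence it is the Fourier transform of a real function $w^{(0)}(\|z\|)$, which is a polynomial times $\exp(-d\|z\|^2/4)$. For $d\ge2$, choose $A=A_d$ with $|w^{(0)}(r)|<A\exp(-r^2/4)$ for all $r$. For $\Lambda\ge1$, the weights
$$\gamma^{(a)}(z,\vartheta)=A\mathrm e^{-\|z\|^2/(4\Lambda)}+w^{(0)}(\|z\|),\qquad \gamma^{(b)}(z,\vartheta)=A\mathrm e^{-\|z\|^2/(4\Lambda)}-w^{(0)}(\|z\|)\cos k\vartheta$$
are strictly positive and integrable.

Their common first term has kernel $A(4\pi\Lambda)^d\exp(-\Lambda\xi^2)$. The terms of (1) with $j=l$ are functions of $O$. All distances in the other terms are at least $\min_{j\ne l}\big|\|Z_j\|-\|Z_l\|\big|$, which is positive almost surely. For fixed $n$, the contribution of this kernel to those terms therefore tends to zero almost surely as $\Lambda\to\infty$. Choose $\Lambda=\Lambda_n$ so large that it is $o_{P_0}(1)$.

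Now $f^{(0)}\to\mathrm{He}_k$ locally uniformly, with an exponential bound. By (1) and (2), Lemma 5.3 applies to $\gamma^{(a)}$ with $G=\mathrm{He}_k^\circ$. Theorem 3.1(a) gives (a).

For $\gamma^{(b)}$, the first term of (1) integrates to zero against $\cos k\vartheta$. Lemma 5.3 then applies with
$$G(b,\zeta)=\int_\Theta\mathrm{He}_k\big(b+\operatorname{Re}(\mathrm e^{\mathrm i\vartheta}\zeta)\big)\cos k\vartheta\,\mathrm d\vartheta=2^{1-k}\pi\operatorname{Re}\zeta^k .$$
This is a positive multiple of $g$, which proves (b). ∎

**Remark 5.6.** It is suggested in [9] to combine several values of $\lambda$ in a multiple test. The bound $\eta_k$ also holds for $1-\prod_{i\le r}(1-\phi_n^{(i)})$, where $r$ is fixed, the $\phi_n^{(i)}$ are distance tests, and the combination has asymptotic level $\alpha$.

To see this, apply Lemmas 4.2 and 4.3 to each test, obtaining profiles $H^{(1)},\dots,H^{(r)}$. Choose $G_2$ orthogonal to all of them. The proof of Lemma 4.4 is unchanged, except that the Taylor expansion has one term $B_jY'$ for each kernel. The projection of $g$ on the span of the $(H^{(i)})^\circ$ is again of the form $H^\circ$, so its norm is at most $\eta_k$ by Theorem 3.1(a). The proof of Theorem 5.2(a) then applies.
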